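# A Stronger Nestled Ball Principle Lets the Relaxation Method Decide Real Systems of Linear Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

Drezner's nestled ball principle lets the relaxation method prove that a system of linear inequalities has no solution in a given ball of radius $R$. On a fixed system it can require a number of iterations proportional to $R$. We reduce this to order $\log R$ at the same order of cost per iteration. We then remove the ball. For an infeasible system with unit rows, the unchanged iteration and an occasional elimination produce a Farkas certificate, in exact arithmetic, within $O(H^2\log(2f_0/\delta))$ iterations. Here $H$ is the Hoffman constant of the matrix, $f_0$ is the initial maximum violation, and $\delta$ is the least possible maximum violation. No bound on $H$ or $\delta$ has to be known. When the dimension is unrestricted, this count is optimal among deterministic methods that see only constraints whose violation is within a fixed factor of the largest. If they see exactly the most violated constraint, it is optimal up to a logarithmic factor.

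## Introduction

Drezner [6] proved that the relaxation method [1,11] decides the feasibility of an integer system in finitely many iterations, and he sharpened its stopping rule by the nestled ball principle. We strengthen both results. Theorem 1 makes the dependence on the radius logarithmic, and Theorem 2 needs no radius. Theorem 3 drops the assumption of integer data. Theorem 4 gives the lower bounds. Theorem 5 shows that their logarithmic gap under exact selection cannot be closed in general. All computations are in exact real arithmetic. Since $H$ can be exponential in the input length, we make no claim of polynomial time.

## The Relaxation Method and Its Multipliers

The problem is to find $x\in\mathbb R^n$ with

$$a_i^Tx\le b_i\quad\text{for } i=1,\dots,m. \tag{1}$$

The data are real and $\|a_i\|=1$. Let $A$ be the matrix with rows $a_i^T$, and let

$$\theta_i(x)=a_i^Tx-b_i,\qquad f(x)=\max_i\theta_i(x).$$

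If (1) is infeasible, $f$ attains a minimum $\delta>0$.

Fix $0<\lambda<2$ and $0<\gamma\le1$, and put $\kappa=\lambda(2-\lambda)$. Except in Theorem 5, unspecified constants depend only on $\lambda$ and $\gamma$. The method is:

Step 1: Choose $x_0$ and set $k=0$.

Step 2: If $f(x_k)\le0$, stop. Otherwise select a row $i_k$ whose violation $\tau_k=\theta_{i_k}(x_k)$ is at least $\gamma f(x_k)$.

Step 3: Set $x_{k+1}=x_k-\lambda\tau_ka_{i_k}$, increase $k$, and return to Step 2.

We assume $f_0=f(x_0)>0$. Drezner takes $\gamma=1$. He stores $AA^T$ at a set-up cost of $O(m^2n)$, after which an iteration costs $O(m+n)$.

Expanding a square gives, for every point $u$,

$$\|x_{k+1}-u\|^2=\|x_k-u\|^2-\kappa\tau_k^2+2\lambda\tau_k\theta_{i_k}(u). \tag{2}$$

For $y\ge0$ write $\theta_y=\sum_iy_i\theta_i$ and $g=A^Ty$. Every solution of (1) satisfies the compound constraint $\theta_y(x)\le0$. Hence no solution lies within distance $R$ of $x_0$ if

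$$\theta_y(x_0)>R\|g\|. \tag{3}$$

The *multipliers* of iterations $j,\dots,k-1$ are defined by letting $y_i$ be the sum of $\lambda\tau_t$ over those iterations with $i_t=i$. Put $S=\kappa\sum_{t=j}^{k-1}\tau_t^2$. Summing Step 3 and (2) gives

$$g=x_j-x_k,\qquad 2\theta_y(u)=S+\|u-x_k\|^2-\|u-x_j\|^2. \tag{4}$$

Valid inequalities built from relaxation steps are also used by Chubanov [3].

For $j=0$ and $d=\|x_k-x_0\|$, test (3) becomes $(R-d)^2>r^2$, where $r^2=R^2-S$. It therefore contains both stopping conditions of [6], namely $r^2<0$ and the nestled ball condition $R>r+d$.

With these multipliers the test is slow. Bounded iterates (see Amaldi and Hauser [2]) give a stopping time of order $R$ on a fixed infeasible system, and this order is attained. For example, take $x\le-1$, $-x\le-1$, $x_0=0$ and $\lambda=1$. Then $S=4k-3$ and $d=1$, so more than $R/2$ iterations are needed.

Other finite decision rules for the relaxation method [5,8,16] use the encoding length of rational data and a priori convergence estimates. A guessed convergence rate cannot replace these estimates, because a wrong guess may declare a feasible system infeasible. We shall instead improve the multipliers, so that every verdict comes with a proof.

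Our bounds use the constant

$$H=\max\frac{\|y\|_1}{\|A^Ty\|},$$

where the maximum is over nonzero $y\ge0$ supported on linearly independent rows. We have $1\le H<\infty$, and deleting rows does not increase $H$. The following lemma is a standard form of Hoffman's bound [10,15].

**Lemma 1:**

(a) If $y\ge0$ and $g=A^Ty\ne0$, then $a_i^Tg\ge\|g\|/H$ for some $i$ with $y_i>0$.

(b) If $P=\{x:Ax\le b'\}$ is nonempty and $x\notin P$, then $\operatorname{dist}(x,P)\le H\max_i(a_i^Tx-b_i')$.

**Proof:**

By Carathéodory's theorem, $g=A^Ty'$ for some $y'\ge0$ supported on independent rows within the support of $y$. Then $\|g\|^2=\sum_iy_i'a_i^Tg$ and $\|y'\|_1\le H\|g\|$, which gives (a).

For (b), let $u$ be the projection of $x$ on $P$. The vector $x-u$ is a nonnegative combination of rows that are tight at $u$. Apply (a) to it. ∎

## The Multipliers of One Epoch

For $j=1,2,4,\dots$, *epoch* $j$ consists of iterations $j,\dots,2j-1$. We show that the compound constraint of a late epoch is violated by a wide margin at a point where no single constraint is violated by much. The proof begins with a convergence horizon estimate of the kind known for inconsistent equations [9].

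**Lemma 2:**

There are constants $C_1,C_2$ with the following property. Let $0<\varepsilon\le f_0$ and $j\ge C_1H^2\log(2f_0/\varepsilon)$, and suppose that $f(x_t)\ge\varepsilon$ for all $t<2j$. Let $y,g,S$ belong to epoch $j$, and let $\eta=\max(\varepsilon,\inf f)$. Then $S\ge H^2\eta^2$, and there is a point $u$ with $f(u)\le\eta$ such that

$$\theta_y(u)\ge2H\eta\|g\|+\frac{S+\|g\|^2}{8}, \tag{5}$$

$$\|u-x_0\|\le C_2\,\frac{f_0}{\varepsilon}\sqrt S. \tag{6}$$

**Proof:**

The polyhedron $P=\{x:f(x)\le\eta\}$ is nonempty. Let $D_t=\operatorname{dist}(x_t,P)$. For $t<2j$ we have $f(x_t)\ge\eta$. Step 2 and Lemma 1 give

$$\tau_t\ge\gamma\eta,\qquad D_t\le Hf(x_t)\le H\tau_t/\gamma.$$

Put $c=2\lambda^2/\kappa$, so that $2\lambda\tau_t\eta\le\kappa\tau_t^2/2+c\eta^2$. By (2), every $v\in P$ satisfies

$$\|x_{t+1}-v\|^2\le\|x_t-v\|^2-\kappa\tau_t^2/2+c\eta^2. \tag{7}$$

Taking $v$ nearest to $x_t$ gives $D_{t+1}^2\le(1-q)D_t^2+c\eta^2$, where $q=\kappa\gamma^2/(2H^2)$. Thus, for large $C_1$,

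$$D_j^2\le e^{-qj}H^2f_0^2+\frac{c\eta^2}{q}\le\Big(1+\frac{2c}{\kappa\gamma^2}\Big)H^2\eta^2.$$

On the other hand, $S\ge\kappa\gamma^2\eta^2j$. After increasing $C_1$ we therefore have

$$S\ge3D_j^2+22H^2\eta^2. \tag{8}$$

Let $u$ be the point of $P$ nearest to $x_j$, and let $d=\|g\|$. Since $d\le D_j+\|u-x_{2j}\|$, we have $\|u-x_{2j}\|^2\ge d^2/2-D_j^2$. By (4),

$$\theta_y(u)\ge S/2+d^2/4-D_j^2.$$

Also $2H\eta d\le d^2/8+8H^2\eta^2$. Subtracting and using (8) proves (5).

Finally, let $v$ be the point of $P$ nearest to $x_0$. Summing (7) gives

$$\|x_j-v\|^2\le D_0^2+c\eta^2j\le D_0^2+\frac{cS}{\kappa\gamma^2}.$$

By (8), $D_j\le\sqrt S$ and $D_0\le Hf_0\le(f_0/\varepsilon)\sqrt S$. Now (6) follows from $\|u-x_0\|\le D_j+\|x_j-v\|+D_0$. ∎

## Retracting Earlier Steps

Test (3) is strong when $g$ is short. We shorten $g$ by taking back parts of the steps of a finished epoch. Only the multipliers are changed, and the iterates $x_k$ are not affected. If $g\neq0$, one *retraction* is:

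Step 1: Among the rows with $y_i>0$, find one that maximizes $a_i^Tg$.

Step 2: Let $s=\min(y_i,a_i^Tg)$. Replace $y_i$ by $y_i-s$ and $g$ by $g-sa_i$.

If $g=0$, a retraction does nothing. Retractions are a conic version of the away steps of the von Neumann and Frank–Wolfe algorithms, whose linear convergence is studied in [14].

At the end of epoch $j$ we save its multipliers. During each of the next $2j$ iterations we perform one retraction on them and check (3). The vector $Ag$ is initially the difference of two residual vectors, and it is updated with one row of $AA^T$. The extra time per iteration and the extra storage are thus $O(m+n)$. We also keep Drezner's test, so the method never stops later than his.

**Theorem 1:**

Let $R>0$ and $0<\varepsilon\le f_0$. Within

$$O\Big(H^2\log\frac{2(f_0+R)}{\varepsilon}\Big)$$

iterations, the method with retractions either reaches a point with $f<\varepsilon$ or proves by (3) that no solution lies within distance $R$ of $x_0$.

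**Proof:**

Consider a retraction that changes $g\neq0$ to $g^+$. By Lemma 1,

$$\|g\|^2-\|g^+\|^2=s(2a_i^Tg-s)\ge s\,a_i^Tg\ge s\|g\|/H.$$

This has two consequences. First, $s\le2H(\|g\|-\|g^+\|)$. Second, if $s=a_i^Tg$, then $\|g^+\|^2\le(1-H^{-2})\|g\|^2$. If $s<a_i^Tg$, a row leaves the support of $y$ permanently.

Take an epoch $j$ to which Lemma 2 applies, and put $d=\|g\|$. Let $y',g'$ be the result of its $2j$ retractions. The support of $y$ has at most $j$ rows, so

$$\|g'\|\le d\,e^{-j/(2H^2)},\qquad \|y-y'\|_1\le2Hd.$$

Since $y'\le y$ and every $\theta_i(u)\le\eta$, inequality (5) gives $\theta_{y'}(u)\ge(S+d^2)/8$. Using (6), $\sqrt S\ge\varepsilon$ and $d\sqrt S\le(S+d^2)/2$, we obtain

$$\begin{aligned}
\theta_{y'}(x_0)-R\|g'\|&\ge\theta_{y'}(u)-(R+\|u-x_0\|)\|g'\|\\
&\ge(S+d^2)\Big(\frac18-\frac{R+C_2f_0}{2\varepsilon}\,e^{-j/(2H^2)}\Big).
\end{aligned}$$

This is positive once $j>2H^2\log(4(R+C_2f_0)/\varepsilon)$. Take the first power of two $j$ that satisfies this condition and the bound in Lemma 2. One of the two outcomes occurs by iteration $4j$. ∎

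For comparison, the test $r^2<0$ guarantees the same alternative after $O(1+R^2/\varepsilon^2)$ iterations.

## Doing Without the Ball

A *Farkas certificate* is a vector $w\ge0$ with $A^Tw=0$ and $b^Tw<0$. It proves that (1) has no solution at all. At the end of each epoch we apply the following Carathéodory elimination to its multipliers:

Step 1: If the rows in the support of $y$ are independent, give up for this epoch.

Step 2: Find $w\ne0$, supported on these rows, with $A^Tw=0$. Choose its sign so that either $b^Tw<0$, or $b^Tw=0$ and $w$ has a negative entry.

Step 3: If $w\ge0$, return $w$, which is a Farkas certificate.

Step 4: Replace $y$ by $y+tw$, with $t$ as large as $y+tw\ge0$ permits. Return to Step 1.

Each pass shrinks the support. After an initial reduction of $A^T$ to tableau form, each pass needs at most one pivot. The procedure therefore costs $O(m^2n)$, as the set-up does.

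**Theorem 2:**

Let $0<\varepsilon\le f_0$. Within $O(H^2\log(2f_0/\varepsilon))$ iterations, the method with elimination either reaches a point with $f<\varepsilon$ or returns a Farkas certificate. In particular, on every infeasible system it returns a certificate within

$$O\Big(H^2\log\frac{2f_0}{\delta}\Big) \tag{9}$$

iterations.

**Proof:**

Take an epoch to which Lemma 2 applies. Step 4 leaves $g$ unchanged and does not increase $b^Ty$. Hence it does not decrease $\theta_y(u)=g^Tu-b^Ty$. If the procedure gave up, its final vector $y'$ would have independent support, and so

$$\theta_y(u)\le\theta_{y'}(u)\le\eta\|y'\|_1\le H\eta\|g\|.$$

This contradicts (5), since $S>0$. For the last assertion take $\varepsilon=\delta$. ∎

The closest result we know is that of Dadush, Végh and Zambelli [4], who also turn approximate certificates into exact ones without knowing a condition number. Their cutting plane method uses $O(n^2\log(n/\delta_M))$ violated constraints, where $\delta_M$ is a condition measure of $(A,b)$, and it accepts any violated constraint. Bound (9) requires the selection rule of the relaxation method and is quadratic in $H$, but it involves neither $n$ nor $m$. Neither bound implies the other.

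## Deciding Systems with Real Data

For feasible systems we add a known rounding procedure, essentially that of Gács and Lovász [7]. At the end of an epoch, let $x$ be the iterate with the smallest value of $f$ so far, and let $J=\{i:\theta_i(x)\ge0\}$.

Step 1: Find $z$ with $\theta_i(z)=0$ for all $i\in J$. If there is none, give up for this epoch.

Step 2: If $z$ satisfies (1), return it.

Step 3: Move $x$ toward $z$ until one of the constraints violated by $z$ is tight. Add that constraint to $J$ and return to Step 1.

There are at most $m$ passes. If the equations are kept in echelon form, the total cost is $O(m^2n)$.

Let $\sigma$ be the least value of $\min_x\max_{i\in J}|\theta_i(x)|$ over all sets $J$ whose equations are inconsistent, with $\sigma=\infty$ if there is no such set. There are finitely many sets, so $\sigma>0$.

**Theorem 3:**

For every real system (1), the method with elimination and rounding returns an exact solution or a Farkas certificate within $O(H^2\log(2+f_0/\sigma))$ iterations. It uses no radius, no tolerance, and no bound on $H$ or $\sigma$. If the two procedures are used only in epochs $j\ge m^2n/(m+n)$, the total work, including the set-up, is

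$$O\big(m^2n+(m+n)H^2\log(2+f_0/\sigma)\big).$$

**Proof:**

During rounding, the violations of rows in $J$ stay between $0$ and the starting value of $f(x)$, and the other constraints stay satisfied. If that starting value is below $\sigma$, the equations in Step 1 are always consistent. Rounding then returns a solution.

Put $\varepsilon=\min(\sigma,f_0)$, and consider any epoch $j\ge C_1H^2\log(2f_0/\varepsilon)$. If some iterate so far has $f<\varepsilon$, rounding succeeds. Otherwise elimination succeeds, by the proof of Theorem 2.

For $j\ge m^2n/(m+n)$, both procedures cost $O((m+n)j)$, which is the cost of the epoch itself. The earlier epochs cost $O(m^2n)$ in all. ∎

## A Lower Bound for All Deterministic Methods

We first consider the basic iteration, $\lambda=\gamma=1$. Take the rows $(\sin\phi,\pm\cos\phi,0)$ with right side $0$ and the rows $(0,0,\pm1)$ with right side $-\delta$, where $0<\phi\le\pi/8$. Here $H^2=1+1/\sin^2\phi$. Start with third coordinate zero, on one of the first two planes, violating the other by $f_0>\delta$.

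The method alternates between these two compatible constraints, with $\tau_k=f_0(\cos2\phi)^k$, as long as this value exceeds $\delta$. That takes $\Omega(H^2\log(f_0/\delta))$ iterations. So no test based on the selected constraints improves (9) for this iteration.

We now allow any deterministic method that learns about the system only by *queries*. It names a point $x$ and receives a constraint whose violation at $x$ is at least $\gamma f(x)$. Its memory and computation are unlimited. The proof uses a resisting oracle in the manner of Nemirovski and Yudin [12]. The additional task is to keep all rows of unit length while controlling $H$.

**Theorem 4:**

Let $h,p$ be positive integers and $N=hp$. Put $\beta=(1-\gamma)/2$ if $\gamma<1$, and $\beta=(16N)^{-2}$ if $\gamma=1$. For every deterministic method there is an infeasible system in $2h$ variables with

$$H\le4\sqrt h,\qquad f(0)\le1,\qquad\delta\ge\beta^p,$$

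and there are valid answers to the first $N$ queries that have a common solution.

**Proof:**

Split $x$ into blocks $x^1,\dots,x^h\in\mathbb R^2$. Each constraint will involve one block. Its normal will lie in one of the three arcs of half-width $\pi/12$ centered at angles $0$, $2\pi/3$ and $4\pi/3$.

Any three normals, one from each arc, have $0$ in their convex hull. Any two make an angle of at most $5\pi/6$, so their convex combinations have length at least $\cos(5\pi/12)>1/4$. An independent set has at most two rows in each block. The Cauchy–Schwarz inequality now gives $H\le4\sqrt h$.

We create the constraints while answering the queries. For each block $s$ we keep a disc with center $c_s$ and radius $r_s$, initially the unit disc about $0$. We also keep a set of *available* normals for the block. Initially it has $2N+1$ normals in each arc, with spacing $\phi=\pi/(12N)$. Let

$$U(x)=\max\{a^T(x^s-c_s)+r_s:\ 1\le s\le h,\ a\text{ available in block }s\}.$$

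Discs and available sets will only be replaced by subsets, so $U(x)$ never increases. A new constraint $a^Tz^s\le b$ will always have $a$ available and $b\ge a^Tc_s-r_s$. Consequently, *the present value of $U(x)$ bounds the violation at $x$ of every future constraint.* In particular $f(0)\le1$.

The queries are divided into $p$ phases of $h$ queries each. At the start of a phase all radii have a common value $r$, and all blocks are called *large*. Put $\rho=\beta r$. A query $x$ is handled as follows.

Step 1: Let $U=U(x)$, and let the pair $(s,a)$ attain it. If block $s$ is large, replace its disc by the disc of radius $\rho$ centered at $c_s-(r_s-\rho)a$, and call the block *small*. The pair $(s,a)$ still has value $U$.

Step 2: Create the constraint $a^Tz^s\le a^Tc_s+\rho$, using the current center. It holds on the current disc, and its violation at $x$ is $U-2\rho$. Answer with the constraint most violated at $x$ among those created so far.

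Step 3 (only if $\gamma=1$): Reduce the radius of every large block by $2\rho$. In every small block $s$, delete the two available normals with the largest values of $a^T(x^s-c_s)$.

At the end of the phase, reduce all radii to $\rho$.

At most $2N$ normals are ever deleted from a block, so each arc keeps one. Some block is large when each query arrives. It follows that $U$ is at least the radius of that block.

Suppose $\gamma<1$. Then $U\ge r$, so $U-2\rho\ge\gamma U$. The answer is therefore valid for the final system.

Suppose $\gamma=1$. Large radii stay at least $r-2h\rho\ge r/2$, so $U\ge r/2$. It suffices to show that after Step 3 every remaining pair has value at most $U-2\rho$. This is clear for large blocks. For a small block put $v=x^s-c_s$. If $\|v\|<r/4$, its values are below $r/4+\rho\le U-2\rho$.

If $\|v\|\ge r/4$, consider the three best normals before the deletion. Two of them lie on the same side of $v$. Hence the angle between $v$ and the third best exceeds the angle between $v$ and the best by at least $\phi$. The deletion thus lowers the largest value in the block by at least

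$$\|v\|(1-\cos\phi)\ge(r/4)\,8\beta=2\rho.$$

So the answer is valid in this case too.

After the last phase all radii equal $\beta^p$, and $(c_1,\dots,c_h)$ satisfies every answer. Complete the system with three constraints $a^Tz^1\le a^Tc_1-\beta^p$, using one available normal from each arc. A convex combination of their violations is identically $\beta^p$. Hence $\delta\ge\beta^p$. ∎

Thus no deterministic method can prove infeasibility of all these systems with $N$ queries. For $x_0=0$, bound (9) on these systems is $O(N)$ if $\gamma<1$ and $O(N\log 2N)$ if $\gamma=1$. Since $h$ and $p$ are arbitrary, Theorem 2 is optimal up to a constant in the first case, and up to a logarithmic factor in the second.

## Compounding All Selected Constraints

The difference between $\gamma<1$ and $\gamma=1$ is real. Drezner compounds two constraints at a time. Suppose instead that $x_{k+1}$ is the projection of $x_k$ on the intersection of all constraints selected so far, and that we declare infeasibility when this intersection is empty. Each iteration now requires a quadratic program.

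Pang [13] proved superlinear convergence for a method of this kind on suitably regular intersections of convex sets, using the fact that unit normals must cluster. We use the same fact to get a bound that is uniform in $m$ and $b$ and covers infeasible systems.

**Theorem 5:**

Let $\gamma=1$, $0<\varepsilon\le f_0$ and $\Lambda=2+\log(f_0/\varepsilon)$. The method just described reaches a point with $f<\varepsilon$, or proves infeasibility, within $C\Lambda/\log\Lambda$ iterations. The constant $C$ depends only on $n$ and an upper bound for $H$.

**Proof:**

Suppose that $x_0,\dots,x_N$ are defined and that $\tau_k\ge\varepsilon$ for $k<N$. No constraint is selected twice, so we may give the label $k$ to the one selected at iteration $k$. Let $Q$ be the intersection of these $N$ constraints. Put $u=x_N\in Q$ and $D_k=\operatorname{dist}(x_k,Q)$.

Each step projects on a convex set containing $Q$ and has length at least $\tau_k$. Hence $\|x_{k+1}-v\|^2\le\|x_k-v\|^2-\tau_k^2$ for all $v\in Q$. Together with Lemma 1, this gives for $k<N$

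$$\varepsilon\le\tau_k\le D_k\le H\tau_k,\qquad D_{k+1}^2\le(1-H^{-2})D_k^2,\qquad\|x_k-u\|\le2D_k.$$

Write $\theta_k(x)=a_k^T(x-u)-s_k$. Since $u\in Q$ and $\tau_k>0$, we have $0\le s_k\le2D_k$.

Let $k<l<N$. Exact selection gives $\theta_l(x_k)\le\theta_k(x_k)$, and therefore

$$s_k\le2D_l+2\|a_k-a_l\|D_k. \tag{10}$$

Since $x_l$ satisfies constraint $k$, we also have

$$D_l/H\le\theta_l(x_l)-\theta_k(x_l)\le2\|a_k-a_l\|D_l+s_k. \tag{11}$$

Let $\xi=(8H)^{-2}\Lambda^{-1/(2n)}$. Call $k$ *ordinary* if some $l$ with $k<l<N$ has $\|a_k-a_l\|\le\xi$ and $D_l\le\xi D_k$. By (10), an ordinary index satisfies $s_k\le4\xi D_k$.

Partition the unit sphere into at most $(5/\xi)^n$ cells of diameter at most $\xi$. If $k<l$ are not ordinary and their normals share a cell, then $D_l>\xi D_k$, so $l-k<2H^2\log(1/\xi)$.

Next partition the sphere into at most $(20H)^n$ cells of diameter at most $1/(4H)$. If $k<l$ are ordinary and their normals share such a cell, then (11) gives

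$$D_l\le2Hs_k\le8H\xi D_k\le\sqrt\xi\,D_k.$$

All these distances lie between $\varepsilon$ and $Hf_0$. Counting both kinds of index, we get

$$N\le(5/\xi)^n\big(1+2H^2\log(1/\xi)\big)+(20H)^n\Big(1+\frac{2\log(Hf_0/\varepsilon)}{\log(1/\xi)}\Big).$$

For fixed $n$ and $H$, the first term is $O(\sqrt\Lambda\log\Lambda)$ and the second is $O(\Lambda/\log\Lambda)$. The argument is unchanged if $H$ is replaced by an upper bound. ∎

Now take $\varepsilon=\delta$, and apply Theorem 4 with $h=1$, adding unused variables if necessary. Fix $n\ge2$ and an upper bound of at least $4$ for $H$, and leave $m$ unrestricted. As $\Lambda\to\infty$, the worst-case number of queries that a deterministic method needs to prove infeasibility is $\Theta(\Lambda)$ for each $\gamma<1$, and $\Theta(\Lambda/\log\Lambda)$ for $\gamma=1$.

## Further Remarks

### Rows That Are Never Selected

In Theorems 1 and 2, $H$ may be replaced by the constant of the rows that the run selects. The run is also a valid run for this subsystem, whose maximum violation at $x_k$ is at least $\gamma f(x_k)$. It suffices to apply the theorems to the subsystem with tolerance $\gamma\varepsilon$.

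### Minimizing the Largest Violation

Suppose that $\ell\le\min f$ is known and $\Delta=f(x)-\ell>0$. Apply Theorem 2 from $x$ to the system $\theta_i\le\ell+\Delta/2$, with $\varepsilon=\Delta/4$. After $O(H^2)$ iterations we have either a point with $f<\ell+3\Delta/4$ or the certified lower bound $\ell+\Delta/2$. Each repetition thus multiplies the gap by at most $3/4$, with no knowledge of $H$.

### An Open Question

For $\gamma=1$ we have not determined the exact joint dependence of the number of queries on $H$ and $\Lambda$. In particular, we do not know whether some method attains $O(H^2\Lambda/\log\Lambda)$ in every dimension.

## References

1. Agmon, S. "The Relaxation Method for Linear Inequalities." Canadian Journal of Mathematics 6 (1954), pp. 382-392.

2. Amaldi, E., and Hauser, R. "Boundedness Theorems for the Relaxation Method." Mathematics of Operations Research 30 (2005), pp. 939-955.

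3. Chubanov, S. "A Strongly Polynomial Algorithm for Linear Systems Having a Binary Solution." Mathematical Programming 134 (2012), pp. 533-570.

4. Dadush, D., Végh, L. A., and Zambelli, G. "On Finding Exact Solutions of Linear Programs in the Oracle Model." arXiv:2606.11820 (2026). Preliminary version in SODA 2022.

5. De Loera, J. A., Haddock, J., and Needell, D. "A Sampling Kaczmarz-Motzkin Algorithm for Linear Feasibility." SIAM Journal on Scientific Computing 39 (2017), pp. S66-S87.

6. Drezner, Z. "New Method for Linear Programming Is Faster than Simplex for a Certain Class of Problems." Working Paper No. 209, Graduate School of Business Administration, University of Michigan, 1980. See also "The Nested Ball Principle for the Relaxation Method." Operations Research 31 (1983).

7. Gács, P., and Lovász, L. "Khachiyan's Algorithm for Linear Programming." Mathematical Programming Study 14 (1981), pp. 61-68.

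8. Goffin, J.-L. "On the Nonpolynomiality of the Relaxation Method for Systems of Linear Inequalities." Mathematical Programming 22 (1982), pp. 93-103.

9. Haddock, J., and Needell, D. "On Motzkin's Method for Inconsistent Linear Systems." arXiv:1802.03126 (2018).

10. Hoffman, A. J. "On Approximate Solutions of Systems of Linear Inequalities." Journal of Research of the National Bureau of Standards 49 (1952), pp. 263-265.

11. Motzkin, T. S., and Schoenberg, I. J. "The Relaxation Method for Linear Inequalities." Canadian Journal of Mathematics 6 (1954), pp. 393-404.

12. Nemirovski, A. S., and Yudin, D. B. Problem Complexity and Method Efficiency in Optimization. Wiley, 1983.

13. Pang, C. H. J. "Set Intersection Problems: Supporting Hyperplanes and Quadratic Programming." Mathematical Programming 149 (2015), pp. 329-359.

14. Peña, J., Rodríguez, D., and Soheili, N. "On the von Neumann and Frank-Wolfe Algorithms with Away Steps." SIAM Journal on Optimization 26 (2016), pp. 499-512.

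15. Peña, J., Vera, J. C., and Zuluaga, L. F. "New Characterizations of Hoffman Constants for Systems of Linear Constraints." Mathematical Programming 187 (2021), pp. 79-109.

16. Telgen, J. "On Relaxation Methods for Systems of Linear Inequalities." European Journal of Operational Research 9 (1982), pp. 184-189.
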